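\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\operatorname{val}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Exploiting Rational Pavlov on a Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rational Pavlov (RP) is a strategy for the Iterated Prisoner's Dilemma which forgives mutual defection with probability $p$. Dyer and Mohanaraj proposed it as a defence against exploitation, and studied a cycle on which everyone follows it. We ask what one player can gain by not following it. With two players, each successful defection costs $1/p$ rounds of punishment on average. We prove that on every finite graph it costs at least $1/p-1$ rounds in the long run, even if the deviator sees the state of every player. The constant $1$ is best possible. With Axelrod's payoffs and long-run averages, RP is a Nash equilibrium on every graph when $p\le 1/2$, whereas Pavlov ($p=1$) is an equilibrium on no connected graph with more than two vertices. On arc-transitive graphs we show that always cooperating or always defecting is a best response, under a payoff condition which holds for the donation game and for all games when the degree is at most three. On cycles of length at least six, with Axelrod's payoffs, RP is an equilibrium for $p\le0.82$ and is not one for $p\ge0.85$.
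\end{abstract}

\section{Introduction}

\subsection{Overview}

In the Prisoner's Dilemma, two cooperators receive $R$ each and two defectors receive $P$ each. A defector who meets a cooperator receives $T$, and the cooperator receives $S$. Here $T>R>P>S$. Two standard examples are Axelrod's payoffs $(T,R,P,S)=(5,3,1,0)$, and the \emph{donation game} $(b,b-c,0,-c)$, in which a cooperator pays a cost $c$ to give a benefit $b>c$.

Dyer and Mohanaraj~\cite{DM} considered the following strategy for the iterated game, which they called \emph{Rational Pavlov} (RP). A player is in state $+$ (cooperate) or $-$ (defect), and plays her current state. If her opponent cooperates, she keeps her state. If he defects, she moves from $+$ to $-$ with certainty, and from $-$ to $+$ with probability $p$. The case $p=1$ is Pavlov, or win-stay lose-shift. The players occupy the vertices of a graph, and games are played on randomly chosen edges. Each player has one state, which she uses against all her neighbours.

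The reason for taking $p<1$ is that Pavlov is too generous to a player who always defects (All-D). The analysis in~\cite{DM}, however, concerns a population in which everyone plays RP. It shows that cooperation emerges quickly on the cycle when $p\ge0.870$. This leaves a question behind the name of the strategy. \emph{If everyone else on the graph plays Rational Pavlov, is it rational to play it too?}

\subsection{Deviating from Rational Pavlov}

For two players the answer is simple. A deviator who exploits his partner gains $T-R$. She then defects for at least $1/p$ rounds on average, each costing him at least $R-P$. So deviation is unprofitable exactly when
\begin{equation}\label{e:two}
p(T-R)\le R-P .
\end{equation}

On a graph this argument fails, because the victim may be pacified by somebody else. She passes the defection to her other neighbours, and each later game with one of them gives her another chance to return to $+$. If she has many neighbours, she may change state many times before she meets the deviator again. He can also interfere with her neighbours, and choose the moments at which to defect. Finally, the process is not monotone: adding a defector can cause others to disappear. Hence we cannot simplify the graph by deleting edges.

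Our main result is that all of this shortens the average punishment by at most one round, whatever the graph. We also show that the graph never strengthens the punishment of All-D, and we find a best response for a large class of symmetric graphs and payoffs.

\subsection{Previous work}

Nowak and Sigmund~\cite{NS} discussed the resistance of Pavlov and its stochastic variants to All-D. Akin~\cite{Akin} characterised the cooperative memory-one Nash equilibria of the two-player game, and \eqref{e:two} is a special case of his criterion.

On graphs, rigorous work on Pavlov has concentrated on the time needed to reach cooperation. Dyer \emph{et al.}~\cite{DGGIJ} treated the cycle and the complete graph, and Mossel and Roch~\cite{MR} treated certain expanders and trees. The paper~\cite{DM} continues this line for RP. In all three, every player follows the prescribed rule. Reiter \emph{et al.}~\cite{RHRCN} studied how defection spreads by ``crosstalk'' between a player's concurrent games, and found that crosstalk impedes cooperation. We know of no earlier bound on the exploitation of RP or Pavlov which covers all graphs and all deviations.

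In economics, Kandori~\cite{Kandori} and Ellison~\cite{Ellison} showed that contagious punishment can sustain cooperation under random matching. Nava and Piccione~\cite{NP} constructed equilibria on networks which return to cooperation after a deviation. Ali and Miller~\cite{AM} studied permanent contagion on networks with Poisson meetings. These papers design strategies to meet equilibrium notions stronger than ours. Behrstock, Bena\"im and Hirsch~\cite{BBH} obtained approximate Nash equilibria on networks from strategies that record average payoffs. Here the strategy is given in advance, and has one bit of memory.

We use two existing ideas. Our potential function is a discounted passage time in Richardson's growth model~\cite{Richardson}. It is similar in spirit to the ``viscosity'' of~\cite{AM}. The new point is that forgiveness reduces this potential at a rate which does not depend on the degrees. The second idea is the product duality of Sudbury and Lloyd~\cite{SL}; see also~\cite[Section~3.5]{SSV}. We prove the instance of it that we need.

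\subsection{Preliminaries}\label{s:prelim}

Throughout, $G$ is a finite connected simple graph with at least two vertices, and $0<p\le1$. Each edge is played at the times of an independent Poisson process of rate $1$. Thus successive edges are chosen uniformly at random, as in~\cite{DM}.

One vertex $z$ is the \emph{deviator}, and all the others play RP. Let $\Gamma$ be the set of neighbours of $z$, and let $H=G-z$. The state at time $t$ is the set $A_t$ of defectors in $H$. A \emph{strategy} for $z$ specifies, at each time and for each $v\in\Gamma$, what he will do if the edge $zv$ is played at that time. It may be randomised, and may depend on the whole past of the process, including the current states of all players.

Let $\val(z)$ be the best long-run payoff per game that $z$ can obtain when $A_0=\emptyset$:
\[
\val(z)=\sup_{\text{strategies}}\ \limsup_{t\to\infty}\frac{\E[\text{total payoff of $z$ up to time $t$}]}{|\Gamma|\,t}\ .
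\]
By following RP he obtains $R$ in every game. We say that RP is an \emph{equilibrium} on $G$ if $\val(z)=R$ for every $z$. This is Nash equilibrium for long-run average payoffs. Whenever we show that RP is not an equilibrium, the deviation is All-D, which needs no information.

A game between $z$ and $v$ is an \emph{exploitation} if $z$ defects and $v$ cooperates, and a \emph{punishment} if $v$ defects. Let $X_v(t)$ and $Y_v(t)$ be the numbers of exploitations and punishments up to time $t$.

\begin{theorem}\label{t:all}
Let $p<1$. For every graph $G$, deviator $z$, neighbour $v\in\Gamma$, strategy, initial state and time $t$,
\begin{equation}\label{e:main}
\E Y_v(t)\ \ge\ \Bigl(\frac1p-1\Bigr)\bigl(\E X_v(t)-1\bigr).
\end{equation}
There is no constant $C<1$ such that $1/p-1$ can be replaced by $1/p-C$ for all $p$. Moreover, RP is an equilibrium on every graph if
\[
p(T-P)\le R-P .
\]
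If payoffs are discounted at rate $r>0$ and $p(T-P)+r(T-R)\le R-P$, then RP, started from all-cooperate, is a Nash equilibrium of the discounted game on every graph.
\end{theorem}

The payoff of All-D can be expressed through an auxiliary process. Let $B_t$ be the set of defectors when RP is played on $H$ alone, and let an \emph{alarm} sound at rate $(1+p)|B_t\cap\Gamma|$. Let $g(B)$ be the probability that this process, started from $B$, reaches $\emptyset$ before the alarm sounds. For $v\in\Gamma$ we call $\eps_v=g(\{v\})$ the \emph{escape probability}.

\begin{theorem}\label{t:alld}
Suppose that $z$ plays All-D, and let $v\in\Gamma$.
\begin{enumerate}
\item[(i)] From any initial state, the probability that $v$ is in state $+$ tends to $(p+\eps_v)/(1+p)$.
\item[(ii)] We have $\eps_v\le p/(1+2p)$. Also $\eps_v>0$ unless $z$ is the only neighbour of $v$.
\item[(iii)] If $p<1$ and $G$ has minimum degree $d$, then $\eps_v\le 135/\bigl((1-p)^2d\bigr)$.
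\end{enumerate}
In particular, if $p(T-R)\ge R-P$, then RP is an equilibrium on no connected graph with at least three vertices.
\end{theorem}

With Axelrod's payoffs, therefore, RP is an equilibrium on every graph for $p\le1/2$, while Pavlov fails as soon as there is a third player.

Call $z$ \emph{symmetric} if the automorphisms of $G$ fixing $z$ act transitively on $\Gamma$. Every leaf is symmetric. So is every vertex of an arc-transitive graph, such as a cycle, a square torus, a hypercube or a complete graph. The neighbours of a symmetric vertex have a common degree and a common escape probability.

\begin{theorem}\label{t:sym}
Let $z$ be symmetric, and let its neighbours have degree $d$ and escape probability $\eps$. Suppose that
\begin{equation}\label{e:cond}
p\,\sigma\,(T-R)\le P-S,\qquad\text{where}\quad \sigma=\frac{p(d-2)-1}{d+p}\ .
\end{equation}
Then always cooperating or always defecting is a best response, and
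\[
\val(z)=\max\Bigl\{R,\ P+(T-P)\frac{p+\eps}{1+p}\Bigr\}.
\]
Hence, on an arc-transitive graph for which \eqref{e:cond} holds, RP is an equilibrium if and only if
\begin{equation}\label{e:crit}
p(T-R)+\eps(T-P)\le R-P .
\end{equation}
\end{theorem}

Condition \eqref{e:cond} holds for every $p$ in each of the following cases: any payoffs with $d\le3$; Axelrod's payoffs with $d\le7$; and any $d$ when $T+S\le R+P$, as in the donation game.

\begin{theorem}\label{t:cycle}
Let $G$ be a cycle of length at least $6$, with Axelrod's payoffs. Then RP is an equilibrium if $p\le0.82$. If $p\ge0.85$, it is not an equilibrium, and All-D earns more than $R$ per game.
\end{theorem}

Thus, with these payoffs, defection pays throughout the range $p\ge0.870$ in which fast convergence was proved in~\cite{DM}.

Sections~\ref{s:all} to~\ref{s:cycle} prove the four theorems in order. Section~\ref{s:concl} lists some open problems.

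\section{Exploitation on an arbitrary graph}\label{s:all}

We look for a potential function which equals $1$ when the victim $v$ is a defector, and otherwise measures how soon defection will return to her. We calculate it as though nobody ever forgave, and then bound the error this causes.

\subsection{Problem formulation}

For a state $A$, let $k_u$ be the number of neighbours of $u$ in $A$. We write $A+u$ and $A-u$ for adding and removing a vertex, and $e(U,W)$ for the number of edges between disjoint sets $U$ and $W$. The games inside $H$ have generator
\begin{equation}\label{e:L}
\begin{split}
Lf(A)={}&\sum_{u\notin A}k_u\bigl(f(A+u)-f(A)\bigr)+p(1-p)\sum_{u\in A}k_u\bigl(f(A-u)-f(A)\bigr)\\
&+p^2\sum_{\text{edges }uw\subseteq A}\bigl(f(A-u-w)-f(A)\bigr).
\end{split}
\end{equation}
When $z$ cooperates with $u\in\Gamma$, the state does not change. Defecting against $u$ has generator
\[
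F_uf(A)=\begin{cases}f(A+u)-f(A)&\text{if }u\notin A,\\ p\bigl(f(A-u)-f(A)\bigr)&\text{if }u\in A.\end{cases}
\]
Under any strategy, the \emph{drift} of $f$ is $Lf+\sum_uF_uf$, where the sum is over the neighbours against whom $z$ currently intends to defect. Subtracting the integrated drift from $f(A_t)$ gives a martingale.

Fix $v\in\Gamma$ and $\kappa>0$. Let $K_t$ be Richardson's model on $H$ started at $v$. That is, $K_0=\{v\}$, and each edge with exactly one end in $K_t$ adds its other end at rate $1$. Let $\theta$ be an independent exponential time of rate $\kappa$, and put $K=K_\theta$. For a fixed set $A$, let $N=|K\cap A|$, and let $\tau_j\in[0,\infty]$ be the first time at which $|K_t\cap A|\ge j$. Define
\[
\phi_j(A)=\Pr(N\ge j)=\E\,e^{-\kappa\tau_j}.
\]
Our potential is $\phi=\phi_1$. It is non-decreasing in $A$, it vanishes at $\emptyset$, and it equals $1$ when $v\in A$. The other $\phi_j$ will be used in Section~\ref{s:alld}.

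\subsection{The analysis}

\begin{lemma}\label{l:flux}
If $j\ge|A\cap\{v\}|$, then $\E\bigl[e(K,A\setminus K);\,N=j\bigr]=\kappa\,\phi_{j+1}(A)$.
\end{lemma}

\begin{proof}
The time $\tau_{j+1}$ is positive. It occurs at rate $e(K_t,A\setminus K_t)$ while $|K_t\cap A|=j$, and at rate $0$ otherwise. Hence
\[
\E\,e^{-\kappa\tau_{j+1}}=\int_0^\infty e^{-\kappa t}\,\E\bigl[e(K_t,A\setminus K_t);\,|K_t\cap A|=j\bigr]\,dt .
\]
Now multiply by $\kappa$, and recall that $\theta$ has density $\kappa e^{-\kappa t}$.
\end{proof}

For $u\in A$, let $\pi_u=\E[e^{-\kappa\tau_1};\ u\text{ is the first vertex of $A$ reached by }K_t]$. Then $\sum_{u\in A}\pi_u=\phi(A)$. The next lemma is the reason why the degrees do not matter. A defector with $k$ defecting neighbours forgives at a rate proportional to $k$, but her removal costs only a fraction $O(1/k)$ of her share $\pi_u$.

\begin{lemma}\label{l:remove}
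Let $U\subseteq A$, and let $j_u$ be the number of neighbours of $u$ in $A\setminus U$. Then
\[
\phi(A)-\phi(A\setminus U)\ \le\ \sum_{u\in U}\pi_u\,\frac{\kappa}{\kappa+j_u}\ .
\]
\end{lemma}

\begin{proof}
Condition on the growth up to a finite time $\tau_1$, and let $u$ be the vertex of $A$ reached. If $u\notin U$, then $A\setminus U$ is reached at the same time. If $u\in U$, then $j_u$ edges lead from $u\in K_t$ to $A\setminus U$, so this set is subsequently reached at rate at least $j_u$. The additional delay $D$ therefore satisfies $\E e^{-\kappa D}\ge j_u/(\kappa+j_u)$. Averaging gives the result.
\end{proof}

Put $\ell(0)=0$, and for $k\ge1$ put
\[
\ell(k)=p(1-p)\frac{\kappa k}{\kappa+k}+p^2\frac{\kappa k}{\kappa+k-1}\ .
\]

\begin{lemma}\label{l:drift}
For every state $A$, we have $L\phi(A)\ge\kappa\,\phi(A)\one[v\notin A]-\sum_{u\in A}\pi_u\,\ell(k_u)$.
\end{lemma}

\begin{proof}
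For $u\notin A$ we have $\phi(A+u)-\phi(A)=\Pr(u\in K,\,N=0)$. So the first sum in \eqref{e:L} is $\E[e(K,A);\,N=0]$. This is $0$ if $v\in A$, and is $\kappa\phi(A)$ otherwise, by Lemma~\ref{l:flux}. For the other two sums, apply Lemma~\ref{l:remove} with $U=\{u\}$, where $j_u=k_u$, and with $U$ an edge, where $j_u=k_u-1$. Each $u\in A$ lies in $k_u$ such edges.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{t:all}: }
Let $\lambda>0$ and $r\ge0$ satisfy
\begin{equation}\label{e:lambda}
p(1+\lambda)+r\le\lambda,
\end{equation}
and take $\kappa=1+\lambda$. Note that $\kappa\ge1+p$.

A defection by $z$ against a cooperator cannot decrease $\phi$. By Lemma~\ref{l:remove}, defecting against $u\in A$ decreases the drift by at most $\pi_u\,p\kappa/(\kappa+k_u)$. For every $k\ge0$,
\[
\ell(k)+\frac{p\kappa}{\kappa+k}
=\frac{p\kappa}{\kappa+k}\Bigl(1+k+\frac{pk}{\kappa+k-1}\Bigr)
\le p\kappa\,\frac{1+k+p}{\kappa+k}\le p\kappa .
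\]
So all the negative terms in the drift together amount to at most $p\kappa\phi(A)$.

Let $x$ be the indicator that $v\notin A$ and $z$ intends to defect against $v$, and let $y=\one[v\in A]$. These are the rates at which $X_v$ and $Y_v$ increase. If $v\in A$, then $\phi=1$ and
\[
\text{drift}-r\phi\ \ge\ -p\kappa-r\ \ge\ -\lambda .
\]
If $v\notin A$, the edge $zv$ contributes $x(1-\phi)$, and Lemma~\ref{l:drift} gives
\[
\text{drift}-r\phi\ \ge\ (\kappa-p\kappa-r)\phi+x(1-\phi)\ \ge\ \phi+x(1-\phi)\ \ge\ x .
\]
In both cases $\text{drift}-r\phi\ge x-\lambda y$. Multiplying by $e^{-rs}$ and integrating, we obtain
\begin{equation}\label{e:disc}
\E\int_0^te^{-rs}\bigl(dX_v(s)-\lambda\,dY_v(s)\bigr)\ \le\ e^{-rt}\,\E\phi(A_t)-\phi(A_0)\ \le\ e^{-rt}.
\end{equation}

The choice $r=0$, $\lambda=p/(1-p)$ gives \eqref{e:main}. Next take $\lambda=(R-P)/(T-R)$, so that \eqref{e:lambda} becomes $p(T-P)+r(T-R)\le R-P$. Relative to the payoff $R$, an exploitation gains $T-R$, a punishment loses at least $R-P$, and any other game gains nothing. By \eqref{e:disc}, the expected discounted gain up to time $t$ is at most $(T-R)e^{-rt}$ on each edge at $z$. This is bounded when $r=0$ and tends to $0$ when $r>0$, which proves both equilibrium statements.

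For the sharpness of the constant, let $G$ be a triangle $z,v,u$. Let $z$ always defect against $v$, and defect against $u$ only in the state $\{u\}$. The transition rates are
\[
\begin{array}{lll}
\emptyset\to v:\ 1, & v\to\emptyset:\ p, & v\to uv:\ 1,\\
u\to\emptyset:\ p, & u\to uv:\ 2, &\\
uv\to\emptyset:\ p^2,\quad & uv\to v:\ p(1-p),\quad & uv\to u:\ p(2-p).
\end{array}
\]
Put $a=p(2-p)/(2+p)=p-p^2+O(p^3)$. The stationary probabilities of $\emptyset,u,v,uv$ are proportional to $p^2(2+a)+pa$, $a$, $p(1+a)$ and $1$, respectively. Hence
\[
\lim_{t\to\infty}\frac{\E Y_v(t)}{\E X_v(t)}=\frac{1+p+O(p^2)}{p+2p^2+O(p^3)}=\frac1p-1+O(p)\qquad\text{as }p\to0 ,
\]
which rules out any $C<1$. \hfill$\square$

\section{The payoff of an inveterate defector}\label{s:alld}

\subsection{Duality}

When $z$ plays All-D, the state $A_t$ is a Markov chain with generator $L_D=L+\sum_{u\in\Gamma}F_u$. Let $\zeta$ be the time of the alarm in the auxiliary process $B_t$. Every component of $H$ meets $\Gamma$, so the alarm can eventually sound from any non-empty state. The time until $B_t=\emptyset$ or the alarm sounds therefore has finite mean. Define
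\[
Q(A,B)=(-p)^{|A\cap B|}.
\]

\begin{lemma}\label{l:dual}
If $z$ plays All-D, then $\E_A\,Q(A_t,B)=\E_B[Q(A,B_t);\,t<\zeta]$ for all $A$, $B$ and $t$.
\end{lemma}

\begin{proof}
Let $A'$ be the result of playing one edge $e$ of $H$ in state $A$. Then
\[
\E\,Q(A',B)=Q(A\setminus e,B\setminus e)\,(-p)^{|A\cap e|\,|B\cap e|}.
\]
Indeed, each vertex of $B\cap e$ contributes a factor $1$ if $|A\cap e|=0$, and $-p$ if $|A\cap e|=1$. If $|A\cap e|=2$, it contributes an independent factor of mean $p+(1-p)(-p)=p^2$. The displayed expression is symmetric in $A$ and $B$. So $L$ has the same effect on $Q$ whichever variable it acts on.

Next, $F_u$ acting on the first variable multiplies $Q(A,B)$ by $-(1+p)\one[u\in B]$, as one checks separately for $u\in A$ and $u\notin A$. Hence
\[
L_DQ(\cdot,B)(A)=LQ(A,\cdot)(B)-(1+p)|B\cap\Gamma|\,Q(A,B).
\]
The right side is the generator of $B_t$, killed at $\zeta$, applied to $Q(A,\cdot)$. Exponentiating this identity between finite matrices proves the lemma.
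\end{proof}

\subsection{Bounding the escape probability}

\begin{lemma}\label{l:compare}
Let $v\in\Gamma$ and $\kappa>0$. Suppose that $0\le\psi\le M$, $\psi(\emptyset)=0$, and $L\psi(B)\ge-\kappa\one[v\in B]$ for all $B$. Then
\[
g\le1-\gamma\psi,\qquad\text{where}\quad\gamma=\frac{1+p}{(1+p)M+\kappa}\ .
\]
\end{lemma}

\begin{proof}
Let $f=1-\gamma\psi$. Then $f(\emptyset)=1$ and $f\ge1-\gamma M=\gamma\kappa/(1+p)$. Thus
\[
Lf(B)\le\gamma\kappa\one[v\in B]\le(1+p)|B\cap\Gamma|f(B).
\]
So $f(B_t)\one[t<\zeta]$ is a bounded supermartingale. Its limit is the indicator of reaching $\emptyset$ before the alarm.
\end{proof}

Let $\kappa_0$ be the positive root of $\kappa^2+(1-p)\kappa=p^2$. Substituting $p^2$ and $p$ shows that $p^2\le\kappa_0\le p$.

\begin{lemma}\label{l:escape}
Let $v\in\Gamma$, and define $\phi$ with $\kappa=\kappa_0$. Then $g(B)\le1-\dfrac{1+p}{1+p+\kappa_0}\,\phi(B)$ for all $B$.
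\end{lemma}

\begin{proof}
By Lemmas~\ref{l:drift} and~\ref{l:compare}, it suffices to show that $\ell(k)\le\kappa_0$ for all $k\ge1$. We have
\[
\frac{\ell(1)}{\kappa_0}=\frac{p\kappa_0+p^2}{\kappa_0(\kappa_0+1)}=1 .
\]
Since $\kappa_0\le1$, the ratio $k/(\kappa_0+k-1)$ is non-increasing in $k$. So, for $k\ge2$,
\[
\frac{\ell(k)}{\kappa_0}\le p(1-p)+\frac{2p^2}{1+p^2}\le p(2-p)\le1 .\qedhere
\]
\end{proof}

The critical case above is an isolated pair of defectors, which can vanish in one game. When the degrees are large, a pair soon acquires a third member. We use $\phi_3$ to take account of this.

\begin{lemma}\label{l:degree}
If $q=1-p>0$ and $G$ has minimum degree $d$, then $\eps_v\le135/(q^2d)$.
\end{lemma}

\begin{proof}
We may assume that $q^2d\ge135$. Let $m=\lfloor qd/8\rfloor$ and $\kappa=14/(qm)$. Then $m\ge qd/9$ and $\kappa\le1$. We will apply Lemma~\ref{l:compare} to $\psi=\phi_1+\phi_3/m$.

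Fix a state $A$. To calculate $L\phi_j(A)$, we hold $K$ fixed, find the rate at which the event $\{N\ge j\}$ is created or destroyed, and then average over $K$. An edge from $K\cap A$ to $A\setminus K$ reduces $N$ by one at rate $p$. The only other edges which can reduce $N$ lie inside $K\cap A$. Each does so at rate at most $1$, and by at most two. Using Lemma~\ref{l:flux} for the edges leaving $K$, we get
\[
L\phi_1\ \ge\ \kappa\phi_1\one[v\notin A]-p\kappa\phi_2-\Pr(N=2).
\]
Let $J=e(K\cap A,K\setminus A)$. Each of these $J$ edges increases $N$ at rate $1$. There are at most six edges inside $K\cap A$ when $N\le4$, so
\[
L\phi_3\ \ge\ \E[J;\,N=2]-p\kappa\phi_4-6\Pr(N\in\{3,4\})\ \ge\ \E[J;\,N=2]-7\phi_1 .
\]
Since $7/m=q\kappa/2$, these combine to give
\begin{equation}\label{e:psi}
L\psi\ \ge\ \kappa\phi_1\one[v\notin A]-\Bigl(p+\frac q2\Bigr)\kappa\phi_1-\Pr(N=2,\,J<m).
\end{equation}

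Let $u$ be the first vertex of $A$ reached by $K_t$. On the event in \eqref{e:psi}, we have $\theta\ge\tau_1$, and $u$ has at most $m$ neighbours in $K$. Now $u$ has degree at least $d-1$ in $H$. After $\tau_1$, as long as it has at most $m$ neighbours in $K_t$, it gains another at rate at least $d-1-m$. Given the growth up to $\tau_1$, this period has expected length at most
\[
\frac{m+1}{d-1-m}\le\frac{qd/4}{d/2}=\frac q2\ .
\]
During the period, the density of $\theta$ is at most $\kappa e^{-\kappa\tau_1}$. Hence $\Pr(N=2,\,J<m)\le q\kappa\phi_1/2$, and \eqref{e:psi} gives $L\psi\ge-\kappa\one[v\in A]$.

Finally $\psi(\{v\})=1$, and we may take $M=1+1/m$. Lemma~\ref{l:compare} gives
\[
\eps_v\le1-\gamma\le\frac1m+\kappa\le\frac{15}{qm}\le\frac{135}{q^2d}\ .\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{t:alld}: }
Take $B=\{v\}$ in Lemma~\ref{l:dual}. The left side is $(1+p)\Pr(v\notin A_t)-p$. The right side tends to $\eps_v$, because $Q(A,\emptyset)=1$. This proves (i).

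Lemma~\ref{l:escape} gives $\eps_v\le\kappa_0/(1+p+\kappa_0)\le p/(1+2p)$. If $v$ has a neighbour $u$ in $H$, the transitions $\{v\}\to\{u,v\}\to\emptyset$ precede the alarm with positive probability. This proves (ii), and (iii) is Lemma~\ref{l:degree}.

By (i), the long-run payoff per game of All-D against $v$ is
\begin{equation}\label{e:payoff}
P+(T-P)\frac{p+\eps_v}{1+p}\ =\ R+\frac{p(T-R)+\eps_v(T-P)-(R-P)}{1+p}\ .
\end{equation}
If $p(T-R)\ge R-P$, this is at least $R$, and it exceeds $R$ when $\eps_v>0$. A connected graph with at least three vertices has a vertex of degree at least two, and we take $z$ adjacent to it. \hfill$\square$

\begin{remark}
For fixed $p<1$, the order $1/d$ in (iii) is correct. On a $d$-regular graph, the first two transitions alone give $\eps_v\ge\frac{d-1}{d+p}\cdot\frac{p^2}{2d+1}$.
\end{remark}

\section{The best response at a symmetric vertex}\label{s:sym}

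One might expect a deviator to profit from defecting only at well-chosen moments. To show that he does not, we build a second potential function from the auxiliary process. In this section $z$ is symmetric. For $B\ne\emptyset$ define
\[
\nu(B)=\sum_{v\in\Gamma}\int_0^\infty{\Pr}_{\{v\}}(B_t=B,\ t<\zeta)\,dt<\infty,
\]
and let
\[
\Psi(A)=\sum_{B\neq\emptyset}\nu(B)\bigl(1-Q(A,B)\bigr).
\]

\begin{lemma}\label{l:poisson}
We have $L_D\Psi(A)=\sum_{v\in\Gamma}\bigl((1-\eps)\one[v\notin A]-(p+\eps)\one[v\in A]\bigr)$.
\end{lemma}

\begin{proof}
Let $f_{v,t}(A)=\E_{\{v\}}[Q(A,B_t);\,t<\zeta]$. Then $\Psi(A)=\sum_v\int_0^\infty\bigl(f_{v,t}(\emptyset)-f_{v,t}(A)\bigr)\,dt$. By Lemma~\ref{l:dual}, $L_Df_{v,t}=\partial f_{v,t}/\partial t$. Also $f_{v,0}(A)=Q(A,\{v\})$ and $f_{v,t}(A)\to\eps$. Therefore $L_D\Psi(A)=\sum_v\bigl(Q(A,\{v\})-\eps\bigr)$, which is the stated expression.
\end{proof}

\begin{lemma}\label{l:increment}
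Let $v\in\Gamma$ and $v\notin A$, and put $\Delta_v(A)=\Psi(A+v)-\Psi(A)$. Then
\[
-\sigma(1-\eps)\le\Delta_v(A)\le1-\eps .
\]
\end{lemma}

\begin{proof}
From the definition of $Q$,
\[
\Delta_v(A)=\sum_{B\ni v}(1+p)\nu(B)\,Q(A,B).
\]
Let $m_v=\sum_{B\ni v}(1+p)\nu(B)$ be the total weight in this sum. The alarm sounds at rate $(1+p)|B\cap\Gamma|$, so
\[
\sum_{v\in\Gamma}m_v=\sum_{v\in\Gamma}{\Pr}_{\{v\}}(\zeta<\infty)=|\Gamma|(1-\eps).
\]
By symmetry, $m_v=1-\eps$ for every $v\in\Gamma$. The upper bound follows because $Q\le1$.

The process started at $\{v\}$ waits for a mean time $1/(d+p)$ before it moves or the alarm sounds. So the term $B=\{v\}$ has weight $a\ge(1+p)/(d+p)$. In this term $Q=1$, and in all the others $Q\ge-p$. Hence
\[
\Delta_v(A)\ \ge\ (1+p)a-p(1-\eps)\ \ge\ (1-\eps)\Bigl(\frac{(1+p)^2}{d+p}-p\Bigr)=-\sigma(1-\eps).\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{t:sym}: }
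Let $W$ be the maximum in the statement of the theorem. Always cooperating earns $R$, and All-D earns \eqref{e:payoff}, so $\val(z)\ge W$. Since $\eps<1$, we have $W<T$. Put $\mu=(T-W)/(1-\eps)>0$. The fact that $W$ is at least the payoff of All-D can be rearranged as
\begin{equation}\label{e:mu}
\mu(p+\eps)\le W-P .
\end{equation}

Under any strategy, the drift of $\Psi$ is $L_D\Psi-\sum_vF_v\Psi$, where the sum is over the neighbours with whom $z$ intends to cooperate. By Lemma~\ref{l:poisson}, the drift of $\mu\Psi$ is a sum of one term for each $v\in\Gamma$. The table lists these terms, with the lower bounds given by Lemma~\ref{l:increment} and \eqref{e:mu}.
\[
\begin{array}{c|c|l|l|c}
v& z&\text{term in the drift}&\text{lower bound}&\text{payoff of $z$}\\ \hline
+&-&\mu(1-\eps)&T-W&T\\
+&+&\mu(1-\eps)-\mu\Delta_v(A)&0&R\\
-&-&-\mu(p+\eps)&P-W&P\\
-&+&-\mu(p+\eps)+\mu p\,\Delta_v(A-v)&P-W-p\sigma(T-W)&S
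\end{array}
\]
In every row the lower bound is at least the payoff minus $W$. In the last row this follows from \eqref{e:cond} and $0<T-W\le T-R$ when $\sigma\ge0$, and is immediate when $\sigma<0$. Integrating, we find
\[
\E[\text{total payoff of $z$ up to time $t$}]\ \le\ W|\Gamma|t+\mu\bigl(\E\Psi(A_t)-\Psi(A_0)\bigr).
\]
As $\Psi$ is bounded, $\val(z)\le W$. The criterion \eqref{e:crit} now follows from \eqref{e:payoff}. \hfill$\square$

\begin{remark}
Suppose that $T+S\le R+P$, and fix $p<1$. If $p(T-R)<R-P$, then Theorems~\ref{t:alld}(iii) and~\ref{t:sym} show that RP is an equilibrium on every arc-transitive graph of sufficiently large degree. Otherwise it is an equilibrium on none with more than two vertices. So the two-player threshold \eqref{e:two} is recovered at large degree, although the victim then plays very many games between her meetings with the deviator.
\end{remark}

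\begin{remark}
For Pavlov itself, $\eps\le1/3$. In the donation game, Pavlov is therefore an equilibrium on every arc-transitive graph when $b/c\ge3$, whatever the degree. When $b/c\le2$, it is an equilibrium on no connected graph with at least three vertices.
\end{remark}

\section{Equilibrium on the cycle}\label{s:cycle}

Let $G$ be a cycle of length $n\ge6$, with Axelrod's payoffs. Then $H$ is the path $1,2,\dots,n-1$, and $\Gamma=\{1,n-1\}$. Here $\sigma<0$, so by Theorem~\ref{t:sym}, RP is an equilibrium exactly when $2\eps\le1-p$.

Write $g_{12}$ for $g(\{1,2\})$, and so on. Put $x=g_{12}$, $y=g_{23}$, $s=g_{123}$ and $h=p(1-p)$. Conditioning on the first transition of the auxiliary process gives
\[
(2+p)g_1=x,\qquad 2g_2=x+y,\qquad 2g_3=y+g_{34},\qquad (4+p)g_{13}=2s+g_{134},
\]
and
\begin{equation}\label{e:system}
\begin{aligned}
(2+3p-p^2)\,x&=p^2+h(g_1+g_2)+s,\\
(2+2p-p^2)\,y&=p^2+h(g_2+g_3)+s+g_{234},\\
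(2+5p-2p^2)\,s&=p^2(g_1+g_3)+h(x+y+2g_{13})+g_{1234}.
\end{aligned}
\end{equation}
Since $\eps=g_1$, the condition for equilibrium is
\begin{equation}\label{e:xcrit}
x\le\tfrac12(1-p)(2+p).
\end{equation}
The right side decreases in $p$. It equals $0.2538$ at $p=0.82$, and $0.21375$ at $p=0.85$.

We will turn \eqref{e:system} into two systems of inequalities in $x,y,s$. In each inequality, the unknowns on the right have non-negative coefficients, whose sum is less than the coefficient on the left. For such a system, any triple satisfying the reverse inequalities bounds $(x,y,s)$ coordinatewise. To see this, subtract, and consider a coordinate in which the claimed bound is most violated.

\begin{lemma}\label{l:upper}
If $p\le0.82$, then $x\le0.2535$.
\end{lemma}

\begin{proof}
We have $(0.9p)^2+0.9p(1-p)-p^2=p(0.9-1.09p)>0$. Hence $\kappa_0\le0.9p<0.74$, and $(1+p)/(1+p+\kappa_0)\ge1.82/2.558>0.71$. Take $v=1$ in Lemma~\ref{l:escape}. On the path, $\phi(B)=(1+\kappa_0)^{1-\min B}$. We obtain
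\[
g_{134},\,g_{1234}\le0.29,\qquad g_{234}\le0.6,\qquad g_{34}\le0.77 .
\]
Using also $g_1\le x/2$ and $g_{13}\le(2s+0.29)/4$, the equations \eqref{e:system} give
\begin{align*}
(2+2p)\,x&\le p^2+\tfrac12hy+s,\\
(2+p)\,y&\le p^2+h\bigl(\tfrac12x+0.385\bigr)+s+0.6,\\
(2+4p-p^2)\,s&\le\bigl(p-\tfrac12p^2\bigr)(x+y)+0.385p^2+0.145h+0.29 .
\end{align*}
At the triple $(0.2535,\,0.553,\,0.209)$, the right sides minus the left sides are
\begin{gather*}
0.7235p^2-0.2305p-0.298,\qquad 0.48825p^2-0.04125p-0.297,\\
0.04575p^2+0.1155p-0.128 .
\end{gather*}
These are convex, and negative at $p=0$ and $p=0.82$. So they are negative throughout the interval, and the triple is an upper bound.
\end{proof}

\begin{lemma}\label{l:lower}
If $p\ge0.85$, then $x\ge0.214$.
\end{lemma}

\begin{proof}
Since $n\ge6$, the set $\{3,4\}$ does not meet $\Gamma$. The process leaves it at total rate at most $3$, and jumps from it to $\emptyset$ at rate $p^2$. Hence $g_{34}\ge p^2/3\ge0.24$. Using $g_1\ge x/3$, $g\ge0$ and $2+5p-2p^2\le5$, the equations \eqref{e:system} give
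\begin{align*}
\bigl(2+\tfrac{13}6p-\tfrac16p^2\bigr)\,x&\ge p^2+\tfrac12hy+s,\\
(2+p)\,y&\ge p^2+s,\\
5s&\ge p^2\bigl(\tfrac13x+\tfrac12y+0.12\bigr)+h(x+y).
\end{align*}
At the triple $(0.214,\,0.27,\,0.059)$, the right sides minus the left sides are at least
\[
0.9p^2-0.329p-0.369,\qquad p^2-0.27p-0.481,\qquad -0.158p^2+0.484p-0.295 .
\]
These are positive at $p=0.85$ and increasing on $[0.85,1]$, so the triple is a lower bound.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{t:cycle}: }
By Lemma~\ref{l:upper}, condition \eqref{e:xcrit} holds for $p\le0.82$. By Lemma~\ref{l:lower}, it fails for $p\ge0.85$. In that case \eqref{e:payoff} shows that All-D earns more than $R$ per game. \hfill$\square$

\section{Conclusions and open problems}\label{s:concl}

Rational Pavlov does protect against a single exploiter, provided that $p$ is small enough. The bound $p\le(R-P)/(T-P)$ suffices, and the players need not know the graph in order to choose $p$. On cycles of length at least six with Axelrod's payoffs, they can raise $p$ to $0.82$, but not to $0.85$. We have proved nothing about convergence times. The simulations in~\cite{DM} indicate fast convergence on the cycle for $p$ above about $0.6$, which would leave a substantial range where RP is both fast and an equilibrium.

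Several questions remain. With Axelrod's payoffs, the supremum of those $p$ for which RP is an equilibrium on every graph lies between $1/2$ and $0.85$. What is it, and which graphs are extremal? The bound \eqref{e:main} says nothing at $p=1$, although Theorem~\ref{t:alld} shows that All-D then suffers at least one punishment for every two exploitations in the long run. Is there a positive bound of this kind for all strategies on all graphs? Finally, we do not know whether condition \eqref{e:cond} can be omitted from Theorem~\ref{t:sym}.

\end{document}
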